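\documentclass[aps,pra,reprint,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\OTOC}{\mathsf{OTOC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{An Elementary Proof of the Hardness of Out-of-time-order Correlators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Cotler, Schuster and Mohseni that
certain out-of-time-order correlators (OTOCs) on $n$ qubits cannot be learned
by a time-ordered experiment without $\Omega(2^{n/4})$ uses of the dynamics.
We replace Haar-random unitaries by Gaussian matrices, using Gram--Schmidt and
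Jensen's inequality. An integration by parts then shows that each query leaves
the system nearly maximally mixed, given the outcomes recorded so far. The
proof is self-contained, and uses no Weingarten functions, sums over
permutations or representation theory. It also removes the restriction to
rank-one measurement operators, and so covers experiments which keep the
system coherent between queries.
\end{abstract}

\maketitle

\section{Introduction}

Out-of-time-order correlators (OTOCs) are a standard diagnostic of quantum
many-body chaos~\cite{LO,MSS}. The natural way to measure one is an echo, in
which the dynamics is run forwards and then backwards~\cite{SBSH}. Since few
systems can be run backwards, one would like to know what it costs to obtain
the same number from forward evolution alone.

Cotler, Schuster and Mohseni~\cite{CSM} showed that the cost can be
exponential. They considered the task of deciding whether an unknown $n$-qubit
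unitary is Haar-random, or is a product of two Haar-random unitaries on $n/2$
qubits each. One echo settles the question. Their main theorem states that an
experiment with no time reversal and no ancillas needs $\Omega(2^{n/4})$
queries. Following~\cite{ACQ,CCHL}, their proof expands the outcome
probabilities as sums over permutations, imports estimates for Weingarten
functions, and bounds the resulting tensor networks cycle by cycle.

Later work has sharpened these tools. Chen, Wang, Long and Ying~\cite{CWLY}
found the optimal bound for telling a Haar-random unitary from the
depolarizing channel with incoherent access, by analyzing the eigenspaces of
the Weingarten matrix. Schuster, Haferkamp and Huang~\cite{SHH}, who also gave
a separation which survives quantum memory for a different task, used the
approximate orthogonality of permutations (see~\cite{Harrow}) to approximate
the Haar twirl by a single sum over permutations. For the analogous problem
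about product \emph{states}, Liu and Wei~\cite{LW} and Beckey \emph{et
al.}~\cite{BCSSL} proved a lower bound on a double sum of permutation overlaps,
and Akresh and Beckey~\cite{AB} recently gave a simpler treatment by partial
transposition. The shortest route to the theorem of~\cite{CSM} that we know
how to assemble from this literature combines Lemma~1 of~\cite{SHH} with the
inequality of~\cite{LW,BCSSL}. It rests on two nontrivial results about
permutation operators. Like the original proof, it also assumes that the
system is measured completely after every query.

Here we prove the theorem from scratch, with explicit constants and without
that assumption. The starting point is that the amplitudes of a time-ordered
experiment are polynomials in the entries of the unknown unitary, with no
complex conjugates. Two short lemmas about such polynomials control the product
ensemble. The global Haar ensemble needs no calculation of its own, since it
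reduces to the product ensemble by invariance.

Several ingredients have precedents. Treating amplitudes as polynomials is the
basis of the polynomial method~\cite{BBCMW,SY}, and the depolarizing channel is
the usual reference point for learning trees~\cite{ACQ,CCHL,CSM}. The estimate
in Lemma~\ref{lem:haar} is known: it is essentially one half of Lemma~1
of~\cite{SHH}, and follows from an exact formula of Faraut and
Kor\'anyi~\cite{FK}. We derive it directly from the classical Bartlett
decomposition~\cite{Goodman}. Lemma~\ref{lem:query} uses normal ordering in
Bargmann's space~\cite{Bargmann}, a device familiar from proofs of Bombieri's
inequality for products of polynomials~\cite{Reznick}. In this picture a query
creates a boson labelled by an input and an output, much as in the
path-recording oracle of Ma and Huang~\cite{MH}. Finally, our round-by-round
accounting is close in spirit to the telescoping argument of~\cite{AB}.

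Section~\ref{sec:review} recalls the relevant OTOC, and
Section~\ref{sec:defs} describes the experiments. Section~\ref{sec:result}
states the results and outlines the argument, and Section~\ref{sec:discussion}
collects some remarks. The full proof of hardness is in the Appendices.

\section{Review of OTOCs}
\label{sec:review}

An OTOC records whether a local perturbation, evolved in the Heisenberg
picture, has reached a distant part of the system. We need only the example
of~\cite{CSM}. Let $n$ be even and divide the qubits into two halves, each of
dimension $N=2^{n/2}$. The total dimension is $d=N^2$. Starting from
$|0^n\rangle$, apply the dynamics $V$, flip the first qubit, and apply
$V^\dagger$. The second half returns to its initial state with probability
\begin{equation}
\label{eq:otoc}
\OTOC(V)=\big\|\big(\id\otimes\langle 0^{n/2}|\big)\,
V^\dagger\sigma_x^1V\,|0^n\rangle\big\|^2 .
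\end{equation}
This equals one whenever $V$ does not couple the halves.

\section{Time-ordered and out-of-time-order experiments}
\label{sec:defs}

We use the model of Section~III of~\cite{CSM}. The experimentalist holds the
$n$ qubits and an unlimited classical memory. Each round consists of a query
to $V$ and a generalized measurement, which may depend on all earlier outcomes.

\begin{definition}[Time-ordered experiment]
\label{def:to}
A time-ordered experiment with $T$ queries consists of an initial state and a
rooted tree $\mathcal T$ whose leaves have depth $T$. Each vertex $v$ other
than the root carries an operator $F_v$ on $\mathbb C^d$, and each vertex $u$
other than a leaf satisfies
\begin{equation}
\label{eq:complete}
\sum_{v\in\mathrm{child}(u)}F_v^\dagger F_v=\id .
\end{equation}
At $u$, the experiment applies $V$, performs the measurement with Kraus
operators $\{F_v\}_{v\in\mathrm{child}(u)}$, and moves to the observed child.
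Its output is the leaf it reaches.
\end{definition}

\begin{definition}[Out-of-time-order experiment]
An out-of-time-order experiment is defined in the same way, except that each
vertex specifies whether $V$ or $V^\dagger$ is applied there.
\end{definition}

We put no condition on the ranks of the $F_v$. The appendices of~\cite{CSM}
take them to have rank one, on the grounds that a measurement can be refined.
Refinement is harmless in the last round, but in earlier rounds it alters the
state passed to the next query. For example, $V^2$ is implemented by placing
the trivial measurement $\{\id\}$ between two queries, and any rank-one
refinement of $\{\id\}$ collapses the state. We therefore work directly with
Definition~\ref{def:to}, which contains the rank-one model as a special case.

\section{Hardness of OTOCs}
\label{sec:result}

The unknown unitary $V$ is drawn once, with equal probability from one of two
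ensembles:
\begin{itemize}
\item[(i)] $V=U$, with $U$ Haar-random in $U(d)$;
\item[(ii)] $V=U_1\otimes U_2$, with $U_1,U_2$ independent and Haar-random in
$U(N)$.
\end{itemize}
The task is to name the ensemble. For completeness we first recall the easy
half of the separation in~\cite{CSM}.

\begin{theorem}[Easiness with time reversal]
\label{thm:easy}
One query to $V$ and one to $V^\dagger$ solve the task with error probability
at most $2^{-n/2}$.
\end{theorem}

\begin{proof}
Run the echo, and answer (ii) if the second half returns to
$|0^{n/2}\rangle$. In case (ii) it always does. In case (i), the weight of
$U^\dagger\sigma_x^1U|0^n\rangle$ on $|0^n\rangle$ is the squared expectation
of $\sigma_x^1$ in a Haar-random state. This has mean $1/(d+1)$, because the
$d^2-1$ nontrivial Pauli operators are unitarily equivalent and their squared
expectations in a pure state sum to $d-1$. By symmetry, each of the other
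basis states has mean weight $d/(d^2-1)$. Hence
\begin{equation}
\label{eq:mean}
\E\,\OTOC(U)=\frac{1}{d+1}+\frac{(N-1)d}{d^2-1}\le\frac1N ,
\end{equation}
which bounds the error.
\end{proof}

Our subject is the other half, which is Theorem~2 of~\cite{CSM}.

\begin{theorem}[Hardness without time reversal]
\label{thm:hard}
A time-ordered experiment with $T$ queries solves the task with probability at
most $\frac12+6T^2/2^{n/2}$. Thus any constant advantage requires
$T=\Omega(2^{n/4})$, and success probability $2/3$ requires $T\ge 2^{n/4}/6$.
\end{theorem}

\begin{corollary}[Hardness of OTOCs]
Fix $\varepsilon<1/2$. A time-ordered experiment which, for every $V$,
estimates $\OTOC(V)$ to within $\varepsilon$ with probability at least $2/3$
makes $\Omega(2^{n/4})$ queries. With time reversal, $O(1/\varepsilon^2)$
queries suffice.
\end{corollary}

\begin{proof}
Answer (ii) if the estimate is at least $1-\varepsilon$. By~\eqref{eq:mean} and
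Markov's inequality, $\OTOC(U)<1-2\varepsilon$ except with probability
$O(1/N)$. So the answer is right with probability at least $2/3-O(1/N)$, and
Theorem~\ref{thm:hard} applies. For the last claim, repeat the echo.
\end{proof}

The proof of Theorem~\ref{thm:hard} shows that in both cases the outcomes are
distributed almost as if each query had replaced the state by $\id/d$. There
are three steps.

First, it is enough to treat case (ii). A Haar-random unitary can be written
as $W(U_1\otimes U_2)$ with $W$ independent of $U_1,U_2$, and $W$ can be
absorbed into the measurements.

Second, we replace $U_1\otimes U_2$ by $(X\otimes Y)/N$, where $X$ and $Y$ have
independent standard complex Gaussian entries. The true probability of each
leaf is at most $(1-T/N)^{-2T}$ times its Gaussian counterpart.

Third, after $t$ queries the state has degree $t$ in each of $X$ and $Y$. We
integrate by parts in the factors supplied by the next query. If these factors
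contract with their own conjugates, we obtain $\id/d$. Otherwise a derivative
falls on the state, and such terms have relative size $O(t/N)$ because the
degree is only $t$. Adding up the rounds gives $O(T^2/N)$.

\section{Discussion}
\label{sec:discussion}

The argument uses two features of a time-ordered experiment: its amplitudes
contain no conjugates of the entries of $V$, and every qubit it holds passes
through every query. Neither can be dropped. The echo violates the first. A
quantum memory violates the second, and solves the task with a constant number
of swap tests on the first halves of copies of $V|0^n\rangle$.

The exponent in Theorem~\ref{thm:hard} is optimal. The first half of
$V|0^n\rangle$ is pure in case (ii), and has mean purity $2N/(N^2+1)$ in case
(i). The purity of an $N$-dimensional state can be estimated to constant
accuracy with $O(\sqrt N)$ single-copy measurements~\cite{ALL}. For this task,
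then, keeping the system coherent between queries saves at most a constant
factor.

It would be interesting to extend Lemma~\ref{lem:query} to states with a few
ancilla qubits. This could show how much quantum memory is needed to
compensate for the lack of time reversal.

\onecolumngrid
\appendix

\section{Technical preliminaries}

\subsection{Notation}

Throughout, $N=2^{n/2}$ and $d=N^2$. A \emph{polynomial} in complex variables
never involves their conjugates. For Hermitian operators, $A\preceq B$ means
that $B-A$ is positive semidefinite. The total variation distance between
probability distributions is $\TV(p,q)=\frac12\sum_\ell|p(\ell)-q(\ell)|$, so
that
\begin{equation}
\label{eq:max}
1+\TV(p,q)=\sum_\ell\max\{p(\ell),q(\ell)\}.
\end{equation}

\subsection{Gaussian and Haar integration}

Let $X$ and $Y$ be independent $N\times N$ matrices whose entries are
independent standard complex Gaussians, with density $e^{-|z|^2}/\pi$. On
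polynomials in these entries we use the inner product $(f,h)=\E[\bar f h]$.
Write $\partial_{aj}=\partial/\partial X_{aj}$ and
$\tilde\partial_{bk}=\partial/\partial Y_{bk}$. Since
$\E[\bar z^{\,r}z^s]=s!\,\delta_{rs}$, a check on monomials gives the rule for
integration by parts,
\begin{equation}
\label{eq:parts}
(X_{aj}f,h)=(f,\partial_{aj}h).
\end{equation}
If $f$ is homogeneous of degree $t$ in $X$, then
$\sum_{a,j}X_{aj}\partial_{aj}f=tf$, and so
\begin{equation}
\label{eq:euler}
\sum_{a,j}(\partial_{aj}f,\partial_{aj}f)=t\,(f,f).
\end{equation}
The same identities hold for $Y$. The next lemma lets us avoid evaluating any
Haar integral.

\begin{lemma}
\label{lem:haar}
Let $f$ be a homogeneous polynomial of degree $T<N$ in the entries of an
$N\times N$ matrix, and let $U$ be Haar-random in $U(N)$. Then
\begin{equation}
\E|f(X)|^2\ \ge\ (N-T)^T\,\E|f(U)|^2 .
\end{equation}
\end{lemma}

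\begin{proof}
Split $f$ into parts according to the degrees $(k_1,\dots,k_N)$ in the
individual columns. Multiplying the columns by phases preserves the
distributions of $X$ and $U$, so the parts are orthogonal under both, and it
suffices to treat one part. It involves at most $T$ columns. Permuting the
columns also preserves both distributions, so we may assume $k_j=0$ for $j>T$.

Apply Gram--Schmidt to the columns of $X$:
\begin{equation}
x_j=r_ju_j+\sum_{i<j}z_{ij}u_i ,\qquad r_j>0 .
\end{equation}
Given the earlier columns, the $z_{ij}$ are independent standard complex
Gaussians, and $r_ju_j$ is an independent standard Gaussian vector in the
orthogonal complement of $u_1,\dots,u_{j-1}$. Its direction $u_j$ is uniform
and independent of its length, and $r_j^2$ has density $s^{N-j}e^{-s}/(N-j)!$.
Thus $U=(u_1,\dots,u_N)$ is Haar-random, and $U$, the $r_j$ and the $z_{ij}$
are mutually independent.

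Every nonconstant monomial in the $z_{ij}$ has mean zero, so averaging $f(X)$
over the $z_{ij}$ amounts to setting them to zero. Therefore
\begin{equation}
\E[f(X)\mid U]=f(U)\prod_{j\le T}\E\big[r_j^{k_j}\big].
\end{equation}
For $j\le T$ the density above gives $\E[r_j^{-2}]=1/(N-j)$. By convexity of
$s\mapsto s^{-k_j/2}$, we get $\E[r_j^{k_j}]\ge(N-j)^{k_j/2}$, so the product
is at least $(N-T)^{T/2}$. The lemma now follows from
$\E|f(X)|^2\ge\E\big|\E[f(X)\mid U]\big|^2$.
\end{proof}

\subsection{Learning trees}

Definition~\ref{def:to} covers arbitrary channels and measurements between
queries, since unobserved Kraus labels can be recorded and then ignored.
Branches which stop early can be padded with trivial measurements. Randomness
in the choice of the tree or of the initial state is independent of $V$, and we
may condition on it. In particular, we take the initial state to be a pure
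state $|\psi_0\rangle$.

Let $u$ be reached from the root through $v_1,\dots,v_t=u$. For any $d\times d$
matrix $V$, unitary or not, define
\begin{equation}
\label{eq:amplitude}
|\psi_u(V)\rangle=F_{v_t}V\cdots F_{v_2}V\,F_{v_1}V|\psi_0\rangle ,
\qquad\qquad
q(u)=\prod_{i=1}^t\frac{\tr(F_{v_i}^\dagger F_{v_i})}{d}.
\end{equation}
The components of $\psi_u(V)$ are homogeneous polynomials of degree $t$ in $V$.
When $V$ is unitary, the experiment reaches the leaf $\ell$ with probability
$\|\psi_\ell(V)\|^2$. If each query is replaced by the maximally depolarizing
channel $\rho\mapsto\tr(\rho)\id/d$, it reaches $\ell$ with probability
$q(\ell)$. The leaf distributions in the two cases of the task are
\begin{equation}
p_{\rm Haar}(\ell)=\E\|\psi_\ell(U)\|^2 ,
\qquad\qquad
p_{\rm prod}(\ell)=\E\|\psi_\ell(U_1\otimes U_2)\|^2 .
\end{equation}

\section{Main proofs}

The best guess at each leaf is the likelier case. By~\eqref{eq:max}, it is
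right with probability $\frac12+\frac12\TV(p_{\rm Haar},p_{\rm prod})$.
Theorem~\ref{thm:hard} is therefore the following statement.

\begin{theorem}[Restatement of Theorem~\ref{thm:hard}]
Every time-ordered experiment with $T$ queries satisfies
$\TV(p_{\rm Haar},p_{\rm prod})\le 12\,T^2/N$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:haar} and~\ref{prop:prod} below, each of the two
distributions is within $6T^2/N$ of $q$.
\end{proof}

\subsection{Global unitary versus depolarizing channel}

We deduce this case from the product case, which is proved independently in
the next subsection.

\begin{proposition}
\label{prop:haar}
Every time-ordered experiment with $T$ queries satisfies
$\TV(p_{\rm Haar},q)\le 6T^2/N$.
\end{proposition}

\begin{proof}
Fix $W\in U(d)$ and replace each $F_v$ by $F_vW$. This
preserves~\eqref{eq:complete} and leaves $q$ unchanged.
Proposition~\ref{prop:prod}, applied to the new tree, shows that the
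distribution $\ell\mapsto\E_{U_1,U_2}\|\psi_\ell(W(U_1\otimes U_2))\|^2$ is
within $6T^2/N$ of $q$. By convexity, so is its average over Haar-random $W$.
That average is $p_{\rm Haar}$, by invariance of the Haar measure.
\end{proof}

\subsection{Product unitary versus depolarizing channel}

Put $Z=(X\otimes Y)/N$. We first show that applying $Z$ nearly depolarizes any
state whose dependence on $X$ and $Y$ has low degree.

\begin{lemma}
\label{lem:query}
Let $|\psi\rangle=\sum_{j,k}\psi_{jk}|j\rangle|k\rangle\in
\mathbb C^N\otimes\mathbb C^N$, where each $\psi_{jk}$ is a polynomial which is
homogeneous of degree $t$ in $X$ and of degree $t$ in $Y$. Then there is an
operator $\omega$ such that
\begin{equation}
\E\big[Z|\psi\rangle\langle\psi|Z^\dagger\big]\preceq
\big(\E\|\psi\|^2\big)\,\omega ,
\qquad\quad
\frac{\id}{d}\preceq\omega ,
\qquad\quad
\tr\omega=\Big(1+\frac tN\Big)^2 .
\end{equation}
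\end{lemma}

\begin{proof}
The case $\psi=0$ is trivial, so normalize $\E\|\psi\|^2=1$. Let
$\rho=\E[Z|\psi\rangle\langle\psi|Z^\dagger]$. By~\eqref{eq:parts} and the
product rule,
\begin{align}
N^2\,\langle a,b|\rho|a',b'\rangle
&=\sum_{j,k,j',k'}
\big(X_{a'j'}Y_{b'k'}\psi_{j'k'},\ X_{aj}Y_{bk}\psi_{jk}\big)\nonumber\\
&=\sum_{j,k,j',k'}\Big(\psi_{j'k'},\
\big[\delta_{aa'}\delta_{jj'}+X_{aj}\partial_{a'j'}\big]
\big[\delta_{bb'}\delta_{kk'}+Y_{bk}\tilde\partial_{b'k'}\big]\psi_{jk}\Big).
\end{align}
Expand the brackets, and use~\eqref{eq:parts} again to move $X_{aj}$ and
$Y_{bk}$ to the left. This gives $N^2\rho=\id+A\otimes\id+\id\otimes B+C$,
where
\begin{gather}
A_{aa'}=\sum_{j,j',k}
\big(\partial_{aj}\psi_{j'k},\ \partial_{a'j'}\psi_{jk}\big),
\qquad\quad
B_{bb'}=\sum_{j,k,k'}
\big(\tilde\partial_{bk}\psi_{jk'},\ \tilde\partial_{b'k'}\psi_{jk}\big),
\nonumber\\
C_{ab,a'b'}=\sum_{j,k,j',k'}
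\big(\partial_{aj}\tilde\partial_{bk}\psi_{j'k'},\
\partial_{a'j'}\tilde\partial_{b'k'}\psi_{jk}\big).
\end{gather}

Each of these is a Gram matrix with a swap inserted. Let $w_a$ be the array of
polynomials $\partial_{aj}\psi_{j'k}$, indexed by $(j,j',k)$, and extend the
inner product to arrays by summing over entries. Then $A_{aa'}=(w_a,Sw_{a'})$,
where $S$ exchanges $j$ and $j'$. Since $S$ is Hermitian and unitary,
$S\preceq\id$. Hence $A\preceq\hat A$, where $\hat A_{aa'}=(w_a,w_{a'})$ is
positive semidefinite. In the same way, $B\preceq\hat B$ and $C\preceq\hat C$,
where $\hat B$ and $\hat C$ are the Gram matrices of the arrays
$\tilde\partial_{bk}\psi_{jk'}$ and
$\partial_{aj}\tilde\partial_{bk}\psi_{j'k'}$; the swaps are now
$k\leftrightarrow k'$ and $(j,k)\leftrightarrow(j',k')$.

By~\eqref{eq:euler} we have $\tr\hat A=\tr\hat B=t$. Using it once for $X$ and
once for $Y$ gives $\tr\hat C=t^2$. So the operator
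\begin{equation}
\omega=\frac{1}{N^2}\big(\id+\hat A\otimes\id+\id\otimes\hat B+\hat C\big)
\end{equation}
dominates both $\rho$ and $\id/d$, and has trace $(N^2+2tN+t^2)/N^2$.
\end{proof}

\begin{proposition}
\label{prop:prod}
Every time-ordered experiment with $T$ queries satisfies
$\TV(p_{\rm prod},q)\le 6T^2/N$.
\end{proposition}

\begin{proof}
Assume $6T^2<N$, as otherwise there is nothing to prove. Give each vertex the
weights
\begin{equation}
g(u)=\E\|\psi_u(Z)\|^2 ,\qquad\qquad m(u)=\max\{g(u),q(u)\}.
\end{equation}
Let $u$ have depth $t<T$, and let $\omega_u$ be the operator which
Lemma~\ref{lem:query} provides for $\psi_u(Z)$. For each child $v$ of $u$ we
have $\psi_v(Z)=F_vZ\psi_u(Z)$, so the two operator inequalities of the lemma
give
\begin{equation}
g(v)\le g(u)\,\tr(F_v^\dagger F_v\,\omega_u),
\qquad\qquad
q(v)\le q(u)\,\tr(F_v^\dagger F_v\,\omega_u).
\end{equation}
The same inequality then holds for $m$. Summing it over the children
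with~\eqref{eq:complete} yields
$\sum_{v\in\mathrm{child}(u)}m(v)\le(1+t/N)^2\,m(u)$. Since $m=1$ at the root,
\begin{equation}
\label{eq:mass}
\sum_{\ell\in\mathrm{leaf}(\mathcal T)}m(\ell)
\le\prod_{t=0}^{T-1}\Big(1+\frac tN\Big)^2\le e^{T^2/N}.
\end{equation}

Each component of $\psi_\ell(U_1\otimes U_2)$ is homogeneous of degree $T$ in
$U_1$ and in $U_2$. Apply Lemma~\ref{lem:haar} to one matrix at a time, holding
the other fixed. Since $\psi_\ell(X\otimes Y)=N^T\psi_\ell(Z)$, we obtain
\begin{equation}
\label{eq:transfer}
p_{\rm prod}(\ell)\le(N-T)^{-2T}\,\E\|\psi_\ell(X\otimes Y)\|^2
=(1-T/N)^{-2T}g(\ell).
\end{equation}
Write $\Delta=\TV(p_{\rm prod},q)$. Combining~\eqref{eq:max},
\eqref{eq:transfer} and~\eqref{eq:mass},
\begin{equation}
1+\Delta=\sum_{\ell}\max\{p_{\rm prod}(\ell),q(\ell)\}
\le(1-T/N)^{-2T}e^{T^2/N}\le\frac{1}{1-3T^2/N},
\end{equation}
where the last step uses $(1-T/N)^{2T}\ge1-2T^2/N$ and
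$e^{-T^2/N}\ge1-T^2/N$. Rearranging and using $\Delta\le1$, we conclude that
$\Delta\le(1+\Delta)\,3T^2/N\le 6T^2/N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LO} A.~I. Larkin and Yu.~N. Ovchinnikov, Quasiclassical method in the
theory of superconductivity, Sov. Phys. JETP \textbf{28}, 1200 (1969).

\bibitem{MSS} J.~Maldacena, S.~H. Shenker and D.~Stanford, A bound on chaos,
JHEP \textbf{08}, 106 (2016).

\bibitem{SBSH} B.~Swingle, G.~Bentsen, M.~Schleier-Smith and P.~Hayden,
Measuring the scrambling of quantum information, Phys. Rev. A \textbf{94},
040302 (2016).

\bibitem{CSM} J.~Cotler, T.~Schuster and M.~Mohseni, Information-theoretic
hardness of out-of-time-order correlators, arXiv:2208.02256 (2022).

\bibitem{ACQ} D.~Aharonov, J.~Cotler and X.-L. Qi, Quantum algorithmic
measurement, Nat. Commun. \textbf{13}, 887 (2022).

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y. Huang and J.~Li, Exponential
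separations between learning with and without quantum memory, FOCS 2021,
arXiv:2111.05881.

\bibitem{CWLY} K.~Chen, Q.~Wang, P.~Long and M.~Ying, Unitarity estimation for
quantum channels, IEEE Trans. Inf. Theory \textbf{69}, 5116 (2023),
arXiv:2212.09319.

\bibitem{SHH} T.~Schuster, J.~Haferkamp and H.-Y. Huang, Random unitaries in
extremely low depth, arXiv:2407.07754 (2024).

\bibitem{Harrow} A.~W. Harrow, Approximate orthogonality of permutation
operators, with application to quantum information, arXiv:2309.00715 (2023).

\bibitem{LW} Z.~Liu and F.~Wei, Separation between entanglement criteria and
entanglement detection protocols, Phys. Rev. Research \textbf{7}, 033121
(2025), arXiv:2403.01664.

\bibitem{BCSSL} J.~Beckey, L.~Coffman, A.~Shlosberg, L.~Schatzki and
F.~Leditzky, Product testing with single-copy measurements, arXiv:2510.07820
(2025).

\bibitem{AB} O.~Akresh and J.~Beckey, Tight bounds for purity and product
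testing from partial transposition, arXiv:2608.27217 (2026).

\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf,
Quantum lower bounds by polynomials, J. ACM \textbf{48}, 778 (2001).

\bibitem{SY} A.~She and H.~Yuen, Unitary property testing lower bounds by
polynomials, arXiv:2210.05885 (2022).

\bibitem{FK} J.~Faraut and A.~Kor\'anyi, Function spaces and reproducing
kernels on bounded symmetric domains, J. Funct. Anal. \textbf{88}, 64 (1990).

\bibitem{Goodman} N.~R. Goodman, Statistical analysis based on a certain
multivariate complex Gaussian distribution (an introduction), Ann. Math.
Statist. \textbf{34}, 152 (1963).

\bibitem{Bargmann} V.~Bargmann, On a Hilbert space of analytic functions and an
associated integral transform, Part~I, Commun. Pure Appl. Math. \textbf{14},
187 (1961).

\bibitem{Reznick} B.~Reznick, An inequality for products of polynomials, Proc.
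Amer. Math. Soc. \textbf{117}, 1063 (1993).

\bibitem{MH} F.~Ma and H.-Y. Huang, How to construct random unitaries,
arXiv:2410.10116 (2024).

\bibitem{ALL} A.~Anshu, Z.~Landau and Y.~Liu, Distributed quantum inner product
estimation, STOC 2022, arXiv:2111.03273.

\end{thebibliography}

\end{document}
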